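# A gap in Schoenberg's theorem for distance kernels on covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian kernel of the affine-invariant distance is not positive-definite on spaces of covariance matrices. This work determines how much can be recovered by using any other function of the distance. On $n\times n$ complex positive-definite matrices, the normalized continuous positive-definite distance kernels are, up to a uniform error $O(n^{-1/2})$, exactly the mixtures of a constant and of Gaussians $\exp(-\lambda d^2)$ with $\lambda\ge n^2/4\pi^2$. Apart from its constant term, every such kernel therefore has correlation length $O(1/n)$. The constant $1/4\pi^2$ is attained asymptotically by Matérn kernels of smoothness $n^2/2$. The order $n^2$ is also sharp for real matrices, and the obstruction extends to all irreducible non-compact symmetric spaces of large rank. The proof rests on a Godement theorem for distance kernels that needs no integrability assumption, and on a Harnack inequality for their spectral densities.

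## 1. Introduction

The simplest kernels on a Riemannian manifold are the distance kernels $k(x,y)=g(d(x,y))$. In Euclidean spaces they are plentiful. By Schoenberg's theorem [12], a continuous $g$ gives a positive-definite kernel in every dimension if and only if

$$g(r)=\int_{[0,\infty)}e^{-\lambda r^2}\mu(d\lambda) \tag{1.1}$$

for a finite positive measure $\mu$. Every length-scale is available, however large the dimension.

On symmetric spaces, Da Costa, Mostajeran, Ortega and Said [2] established the $L^1$- and $L^2$-Godement theorems. They used these to show that the Gaussian kernel is never positive-definite on a space containing three-dimensional hyperbolic space, such as a space of complex covariance matrices. They also found a replacement on low-dimensional hyperbolic spaces, the hyperbolic secant kernel $(\cosh d)^{-a}$. This raises the question of how far such a replacement can go. On covariance matrices, which Gaussians can be imitated by some positive-definite function of the distance?

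The present work answers this question for $n\times n$ complex matrices, with $n$ large. Up to a uniform error $O(n^{-1/2})$, the positive-definite distance kernels are exactly those of the form (1.1) in which $\mu$ gives no mass to the interval

$$0<\lambda<\frac{n^2}{4\pi^2}. \tag{1.2}$$

Thus the failure of the Gaussian kernel can be repaired by a small change of $g$ when $\lambda$ is above this gap, and cannot be repaired when $\lambda$ is inside it. Moreover, every positive-definite distance kernel with $g(0)=1$ satisfies

$$|g(r)-g(\infty)|\le 3\exp\big(-c\,n^2\min(r^2,1)\big), \tag{1.3}$$

with $c>0$ an absolute constant. For example, once the constant term is removed, two matrices that differ by doubling one eigenvalue have correlation exponentially small in $n^2$.

Earlier obstructions concern particular families of functions $g$. Feragen, Lauze and Hauberg [5] asked when geodesic exponential kernels are positive-definite at all length-scales, and [2] treats the Gaussian at a single length-scale. The closest result is due to Li [10]. He proved that a geodesic Matérn kernel on real $n\times n$ matrices must have decay rate at least $(n-2)/(4\sqrt2)$, and that large rates are admissible when $n=2$. The critical rate is shown below to be of order $n^2$, with an exact leading constant in the complex case. In a related direction, Parcet, Ricard and de la Salle [11] obtained rank-dependent decay at infinity for multipliers on $SL(n,\mathbb R)$ that are functions of a matrix norm.

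Section 2 recalls the necessary harmonic analysis. Section 3 removes the integrability assumptions of [2] for distance kernels, which allows an arbitrary $g$ to be studied. Section 4 states the gap theorem and the Harnack inequality behind it. Section 5 treats the Matérn, Laplace and hyperbolic secant kernels, and Section 6 turns to other symmetric spaces. The main proofs are collected in Section 7.

The results have two limitations. The gap theorem is asymptotic, and the constants in its error terms have not been optimized. For real matrices, the end of the gap is located only within a factor of $8$.

## 2. Covariance matrices and Godement's theorem

Let $M_n$ be the space of $n\times n$ complex positive-definite matrices, so that $M_n=G/H$ with $G=GL(n,\mathbb C)$ and $H=U(n)$. Let $\mathfrak p$ be the Euclidean space of Hermitian matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, norm $|X|$, and action $h\cdot X=hXh^\dagger$. The distance on $M_n$ is

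$$d(x,y)=|\log(x^{-1/2}yx^{-1/2})|.$$

Denote by $\mathcal D_n$ the set of continuous $g:[0,\infty)\to\mathbb R$ such that $g(0)=1$ and $g(d(x,y))$ is positive-definite on $M_n$, meaning that all its Gram matrices are positive semidefinite. Throughout,

$$N=n^2,\qquad \rho=\operatorname{diag}\Big(\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2\Big),\qquad R=|\rho|=\sqrt{\frac{n(n^2-1)}{12}}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line, and $n_0$ is a sufficiently large absolute constant.

For a complex diagonal matrix $\zeta$, and $X\in\mathfrak p$ with eigenvalues $x_j$, the Harish-Chandra–Itzykson–Zuber formula reads

$$I_\zeta(X):=\int_He^{\langle X,h\cdot\zeta\rangle}dh=\Big(\prod_{j=1}^{n-1}j!\Big)\frac{\det(e^{\zeta_jx_l})}{V(\zeta)V(X)}. \tag{2.1}$$

Here $V$ is the Vandermonde determinant of the eigenvalues, and limits are taken when eigenvalues coincide. In particular,

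$$J(X):=I_\rho(X)=\prod_{j<l}\frac{\sinh((x_j-x_l)/2)}{(x_j-x_l)/2}. \tag{2.2}$$

The spherical functions of $M_n$ are $\varphi_\zeta(e^X)=I_\zeta(X)/J(X)$, and those with purely imaginary $\zeta$ are positive-definite [7, Chapter IV], [8, Sections 3–4]. Godement's theorem [6] states that a continuous $H$-invariant function is positive-definite if and only if it is the integral of positive-definite spherical functions against a finite positive measure.

Write $X^\downarrow$ for the diagonal matrix of eigenvalues of $X$ in decreasing order. The inequalities $\langle X,Y\rangle\le\langle X^\downarrow,Y^\downarrow\rangle$ and $\sinh(y/2)/(y/2)\ge e^{y/2}/(1+y)$ for $y\ge0$ give

$$|I_\zeta(X)|\le e^{\langle(\operatorname{Re}\zeta)^\downarrow,X^\downarrow\rangle},\qquad J(X)\ge(1+2|X|)^{-N}e^{\langle\rho,X^\downarrow\rangle}. \tag{2.3}$$

## 3. A Godement theorem for distance kernels

The integrability assumptions in [2] serve to exclude the positive-definite spherical functions with $\operatorname{Re}\zeta\ne0$. For distance kernels, all of these except the constant function are excluded automatically.

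**Theorem 3.1.** *Let $n\ge4$ and let $g:[0,\infty)\to\mathbb R$ be continuous. The kernel $g(d(x,y))$ is positive-definite on $M_n$ if and only if $g$ is the sum of a non-negative constant and a function $g_0$ such that $g_0(|X|)J(X)$ is positive-definite on the Euclidean space $\mathfrak p$. In this case,*

$$|g_0(r)|\le\frac{g_0(0)}{J(r\rho/R)}\le g_0(0)(1+2r)^Ne^{-Rr}, \tag{3.1}$$

*so the constant is $g(\infty)=\lim_{r\to\infty}g(r)$.*

The volume element of $M_n$ is $J(X)^2dX$. Up to normalization, the Euclidean Fourier transform of $g_0(|X|)J(X)$ is therefore the spherical transform of $g_0(d)$. Theorem 3.1 thus extends the positivity criterion of [2] to every continuous distance kernel on $M_n$. It is proved in Section 7.1.

## 4. The gap theorem

Set $\lambda_n=n^2/(4\pi^2)$. The main result is the following.

**Theorem 4.1 (Gap theorem).** *Let $n\ge4$.*

*(a) For every $g\in\mathcal D_n$, there is a probability measure $\mu$ on $\{0\}\cup[\lambda_n,\infty)$, with $\mu(\{0\})=g(\infty)$, such that*

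$$\sup_{r\ge0}\Big|g(r)-\int e^{-\lambda r^2}\mu(d\lambda)\Big|\le\frac C{\sqrt n}. \tag{4.1}$$

*(b) For every probability measure $\mu$ on $\{0\}\cup[\lambda_n,\infty)$, there is $g\in\mathcal D_n$ satisfying (4.1).*

*(c) Every $g\in\mathcal D_n$ satisfies (1.3).*

Part (a) implies the universal bound

$$|g(r)-g(\infty)|\le e^{-n^2r^2/4\pi^2}+\frac C{\sqrt n}, \tag{4.2}$$

and part (b) shows that the constant $4\pi^2$ is sharp. In particular, for fixed $t>0$, the uniform distance from $e^{-tn^2r^2}$ to $\mathcal D_n$ tends to zero if and only if $t\ge1/(4\pi^2)$.

The gap comes from a limit on how fast a spectral density can decay. If $g\in\mathcal D_n$ and $g(\infty)=0$, then (3.1) allows one to define

$$\hat g(w)=(2\pi)^{-N}\int_{\mathfrak p}g(|X|)e^{-i\langle T,X\rangle}dX,\qquad w=|T|. \tag{4.3}$$

**Proposition 4.2 (Harnack inequality).** *Let $n\ge n_0$ and $L=n^{3/2}$. If $g\in\mathcal D_n$ and $g(\infty)=0$, then $\hat g>0$ and, for all $w\ge0$,*

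$$\frac1L\log\frac{\hat g(w)}{\hat g(w+L)}\le\sqrt2\,\pi+\frac C{\sqrt n}+\frac{CL}{w+L}. \tag{4.4}$$

The constant $\sqrt2\pi$ is already visible in the Gaussian $e^{-r^2/2\tau}$. Its spherical transform is proportional to $e^{-\tau|T|^2/2}J(i\tau T)$, which first changes sign when the decay rate $\tau|T|$ reaches $\sqrt2\pi$. For $n=2$, this is the oscillation found in [2]. Proposition 4.2 says that no choice of $g$ can get past that rate. Since the polar weight $w^{N-1}$ grows at rate about $N/w$, almost all the spectral mass is pushed beyond $w\approx N/(\sqrt2\pi)$.

Proposition 4.2 is proved in Section 7.2, and Theorem 4.1 in Section 7.4.

## 5. Basic examples

### 5.1. Matérn and Laplace kernels

Let $\xi_\nu$ denote a Gamma random variable of shape $\nu$ and scale $1$. The Matérn function of smoothness $\nu>0$ and rate $a>0$ is

$$g_{\nu,a}(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(ar)^\nu K_\nu(ar)=\mathbb E\exp\Big(-\frac{a^2r^2}{4\xi_\nu}\Big). \tag{5.1}$$

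**Proposition 5.1.** *Let $a_*=(n^2+2\nu)/(2\sqrt2\pi)$. For all $n$ and all $\nu>0$, one has $g_{\nu,a}\in\mathcal D_n$ if $a\ge(1+C/\sqrt n)a_*$, and $g_{\nu,a}\notin\mathcal D_n$ if $a\le(1-C/\sqrt n)a_*$.*

The proof is in Section 7.3. Taking $\nu=1/2$, the Laplace kernel $e^{-ad}$ has critical rate asymptotic to $n^2/(2\sqrt2\pi)$. For large $\nu$, the function (5.1) is close to the Gaussian with $\lambda=a^2/4\nu$. The minimum of $a_*^2/4\nu$ is reached at $\nu=n^2/2$ and equals $\lambda_n$. These are the kernels that reach the end of the gap.

### 5.2. Hyperbolic secant kernel

Consider the kernel of [2] with an arbitrary scale, $g(r)=(\cosh sr)^{-a}$ where $a,s>0$. If $g\in\mathcal D_n$ and $n\ge4$, then (3.1) gives $as\ge R$. Since $g(r)\ge e^{-as^2r^2/2}$, inequality (4.2) at $r=1/n$ also gives

$$as^2\ge\Big(1-\frac C{\sqrt n}\Big)\frac{n^2}{2\pi^2}.$$

By comparison, on the hyperbolic plane every $a>1/2$ is admissible when $s=1$ [2].

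**Remark 5.2.** Invariance alone does not produce a gap of order $n^2$. The Stein kernel, given by $k(\mathrm{id},e^X)=\prod_j\cosh(x_j/2)^{-\beta}$, is invariant and positive-definite on every $M_n$ when $\beta$ is a positive integer [4], [8, Section 5]. It lies between $e^{-\beta d^2/8}$ and $(1+d^2/8)^{-\beta}$, whatever the value of $n$.

## 6. Other non-compact symmetric spaces

As in [2], the results transfer through isometric embeddings. In this section, $g$ is continuous and $g(0)=1$.

**Corollary 6.1.** *Let $n\ge8$. If $g(d)$ is positive-definite on the real $n\times n$ positive-definite matrices, then (1.3) holds, and*

$$|g(r)-g(\infty)|\le e^{-n^2r^2/32\pi^2}+C/\sqrt n.$$

*Theorem 4.1(b) holds unchanged on this space. For the Matérn kernel to be positive-definite there, it is necessary that $a\ge(1-C/\sqrt n)(n^2+8\nu)/(16\pi)$, and sufficient that $a\ge(1+C/\sqrt n)a_*$.*

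*Proof.* Real matrices embed isometrically in $M_n$, which gives the existence statements. For $m=\lfloor n/2\rfloor$, the map

$$A+iB\mapsto\begin{pmatrix}A&-B\\B&A\end{pmatrix},$$

with a diagonal entry $1$ appended if $n$ is odd, sends $M_m$ into the real matrices and multiplies distances by $\sqrt2$. Hence $r\mapsto g(\sqrt2r)$ belongs to $\mathcal D_m$. Apply Theorem 4.1 and Proposition 5.1. ∎

In particular, the only continuous functions of the distance that are positive-definite for all matrix sizes are constants.

**Corollary 6.2.** *Let $M$ be an irreducible symmetric space of non-compact type and rank $\ell\ge9$, with minimal sectional curvature $-1$. If $g(d)$ is positive-definite on $M$, then $|g(r)-g(\infty)|\le3\exp(-c\,\ell^2\min(r^2,1))$.*

*Proof.* The restricted root system has type $A$, $B$, $C$, $D$ or $BC$, and the curvature normalization means that its longest roots have length $1$. It contains $\ell-1$ simple roots $e_j-e_{j+1}$, of squared length at least $1/2$, which span a subsystem $A_{\ell-1}$.

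Choose one suitably normalized root vector for each of these simple roots. These vectors and their images under the Cartan involution satisfy the Serre relations of $\mathfrak{sl}(\ell,\mathbb R)$. Together with the maximal Abelian subspace, they generate a copy of $\mathfrak{gl}(\ell,\mathbb R)$ stable under the involution. Its orbit is totally geodesic, hence isometrically embedded, and has minimal curvature in $[-1,-1/2]$. It is therefore the space of real $\ell\times\ell$ positive-definite matrices, with distances multiplied by a factor in $[1/\sqrt2,1]$. Apply Corollary 6.1. ∎

## 7. Proofs of the main results

### 7.1. Proof of Theorem 3.1

#### 7.1.1. The if part

Put $\psi(X)=g_0(|X|)J(X)$. By Bochner's theorem, $\psi$ is a positive mixture of the functions $e^{i\langle T,X\rangle}$. Averaging over $H$ and dividing by $J$ expresses $g_0(|X|)$ as a positive mixture of the $\varphi_\zeta(e^X)$ with $\zeta$ imaginary. These are positive-definite. The bound (3.1) follows from $|\psi|\le\psi(0)$ and (2.3).

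#### 7.1.2. The only-if part

In this paragraph, $C_g$ denotes constants that may depend on $g$, on $n$, and on the decay exponent under consideration.

*Step 1: removing the constant.* The following uniform decay estimate will be used [9, Theorem 1.1]. For $n\ge3$, there are $C_n,\delta_n>0$ such that every positive-definite spherical function $\varphi\not\equiv1$ of $SL(n,\mathbb C)/SU(n)$ satisfies $|\varphi(e^S)|\le C_ne^{-\delta_n|S|}$ for all traceless $S\in\mathfrak p$.

By Godement's theorem, $g(|X|)=\int\varphi_\zeta(e^X)\mu_g(d\zeta)$. For each $\zeta$ that occurs, $\varphi_\zeta(e^{S+z\,\mathrm{id}})=e^{z\operatorname{tr}\zeta}\varphi_\zeta(e^S)$, and $\operatorname{tr}\zeta$ is imaginary because $\varphi_\zeta$ is bounded. Write $\mu_g=\mu_1+\mu_0$, where $\mu_1$ is the part carried by those $\varphi_\zeta$ that equal $1$ on matrices of determinant one. Then

$$\Big|g\big(\sqrt{|S|^2+nz^2}\big)-\int e^{z\operatorname{tr}\zeta}\mu_1(d\zeta)\Big|\le C_ge^{-\delta_n|S|}.$$

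Letting $|S|\to\infty$ shows that $g(\infty)$ exists and equals the last integral for every $z$. Hence $g(\infty)\ge0$, the function $g_0=g-g(\infty)$ decays exponentially, and

$$\psi(X):=g_0(|X|)J(X)=\int I_\zeta(X)\mu_0(d\zeta).$$

It remains to prove that $\eta:=(\operatorname{Re}\zeta)^\downarrow$ vanishes $\mu_0$-almost everywhere.

*Step 2: decay restricts the spectrum.* This step uses the convolution-power device of Cowling, Haagerup and Howe [1]. Call a real diagonal matrix $\theta$ *balanced* if $\theta_{n+1-j}=-\theta_j$ for all $j$. Suppose that $|g_0(r)|\le C_ge^{-br}$, that $\theta$ is balanced with $|\theta|=1$, and that $\beta=\rho-b\theta$ has decreasing entries. The claim is that, for almost every $\zeta$,

$$\langle\eta,Z\rangle\le\langle\rho-b\theta,Z\rangle\quad\text{for all decreasing real diagonal }Z. \tag{7.1}$$

Since $|X|\ge\langle X,h\cdot\theta\rangle$ for all $h$, the integral in (2.1) gives $|\psi|\le C_gI_\beta$. Evaluate this at $\sum_{j=1}^{2m}(-1)^jh_j\cdot Z$ and average over $h_1,\dots,h_{2m}\in H$. Positive-definiteness gives $I_\zeta(-Z)=\overline{I_\zeta(Z)}$. Also $I_\beta(-Z)=I_\beta(Z)$, because $\beta$ is balanced. Therefore

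$$\int|I_\zeta(Z)|^{2m}\mu_0(d\zeta)\le C_gI_\beta(Z)^{2m}.$$

Let $m\to\infty$, and use a countable dense set of $Z$. For almost every $\zeta$, this yields $|I_\zeta(Z)|\le e^{\langle\beta,Z\rangle}$ for all decreasing $Z$.

By (2.1), $V(Z)I_\zeta(Z)=\sum p_{\zeta'}(Z)e^{\langle\zeta',Z\rangle}$, where $\zeta'$ runs over the distinct permutations of $\zeta$ and the $p_{\zeta'}$ are polynomials. The sum is antisymmetric and non-zero, so none of these polynomials is zero. For generic $Z$, the numbers $\langle\zeta',Z\rangle$ are distinct and all $p_{\zeta'}(Z)\ne0$. The Laplace transform of $s\mapsto V(sZ)I_\zeta(sZ)$ then has a pole at each $\langle\zeta',Z\rangle$. It is holomorphic to the right of $\langle\beta,Z\rangle$, by the bound just obtained. This proves (7.1) for generic $Z$, and the general case follows by continuity.

*Step 3: the decay improves itself.* Let $b_*>0$ be the supremum of those $b\in(0,R)$ for which $g_0(r)=O(e^{-br})$, and suppose that $b_*<R$. Put

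$$\theta_0=\rho/R,\qquad\rho'=\operatorname{diag}(1,0,\dots,0,-1),\qquad\rho''=\rho-\rho'.$$

Both $\rho'$ and $\rho''$ are weakly decreasing. Since $n\ge4$, $\rho'$ is not parallel to $\rho$. For small $\varepsilon>0$, the balanced unit matrix $\theta=(\theta_0+\varepsilon\rho')/|\theta_0+\varepsilon\rho'|$ therefore satisfies $\gamma:=\langle\theta-\theta_0,\rho'\rangle>0$. Moreover, $\rho-b\theta$ is decreasing for all $0\le b\le b_*$.

For $0<b<b_*$, apply (7.1) to the pairs $(\theta,\rho')$ and $(\theta_0,\rho'')$, and add. This gives

$$\langle\eta,\rho\rangle\le R^2-bR-b\gamma.$$

Evaluating $g_0(|X|)=\psi(X)/J(X)$ at $X=r\theta_0$, and using (2.3),

$$|g_0(r)|\le g_0(0)(1+2r)^Ne^{-b(1+\gamma/R)r}.$$

For $b$ close to $b_*$, this contradicts the definition of $b_*$.

Thus $b_*=R$. Letting $b\to R$ in (7.1), with $\theta=\theta_0$ and $Z=\rho$, gives $\frac12\sum_{j<l}(\eta_j-\eta_l)\le0$. Since $\eta$ is decreasing and traceless, $\eta=0$. Consequently $\psi$ is a positive mixture of the functions $e^{i\langle T,X\rangle}$. ∎

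### 7.2. Proof of Proposition 4.2

#### 7.2.1. A positive harmonic function

By (3.1), the integral (4.3) is holomorphic for complex $T$ with $|\operatorname{Im}T|<R$. Its restriction to a coordinate axis is even. It can therefore be written $\hat g(w)=F((w^2+R^2)/2)$, where $F$ is holomorphic on the image of the strip $|\operatorname{Im}w|<R$, namely

$$D=\{u\in\mathbb C:(\operatorname{Im}u)^2<2R^2\operatorname{Re}u\}.$$

The map $T\mapsto(\langle T,T\rangle+R^2)/2$ sends the whole tube $|\operatorname{Im}T|<R$ into $D$. By analytic continuation from real $T$, the integral (4.3) equals $F((\langle T,T\rangle+R^2)/2)$ throughout the tube.

For real $u$ and traceless $S\in\mathfrak p$ with $|S|^2<2u$, define

$$P(u,S)=\int_HF\big(u+i\langle S,h\cdot\rho\rangle\big)\,dh.$$

**Lemma 7.1.** *One has $P\ge0$, and $F>0$ on $(0,\infty)$. For $n\ge n_0$ and $u\ge R^2/4$,*

$$|F'(u)|\le C\sqrt{n/u}\;F(u),\qquad|F(u+iv)|\le e^{Cn}F(u)\quad\text{for real }|v|\le n\sqrt u. \tag{7.2}$$

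*Proof.* For $0<t<1$, the function $g(|X|)J(tX)$ is integrable. By (2.1), its Fourier transform at $T\in\mathfrak p$ is

$$\int_HF\Big(\frac{|T|^2+(1-t^2)R^2}2+it\langle S,h\cdot\rho\rangle\Big)dh,$$

where $S$ is the traceless part of $T$. As $t\to1$, this converges to $P(|T|^2/2,S)$, locally uniformly on the open set $\operatorname{tr}T\ne0$.

On the other hand, $g(|X|)J(tX)$ converges boundedly to $g(|X|)J(X)$, whose distributional Fourier transform is a positive measure by Theorem 3.1. Hence $P(|T|^2/2,S)\ge0$. Varying $\operatorname{tr}T$ with $S$ fixed reaches every $u>|S|^2/2$. (The determinant direction is also used as a free variable in [10].)

Since $h\cdot\rho$ is traceless with norm $R$, each function $(t,S)\mapsto F(Rt+i\langle S,h\cdot\rho\rangle)$ is harmonic. Thus $P(Rt,S)$ is a non-negative harmonic function on the $N$-dimensional paraboloid $|S|^2<2Rt$. It is not identically zero, so $F(u)=P(u,0)>0$.

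If $u\ge R^2/4$, the closed ball with center $(u/R,0)$ and radius $\sqrt u/4$ lies in this paraboloid. Poisson's formula gives a positive measure $\kappa$ on the unit sphere, of mass $F(u)$, such that

$$F\Big(u+\frac{R\sqrt u}4z\Big)=\int\frac{1-z^2}{(1-2z\omega_1+z^2)^{N/2}}\,\kappa(d\omega)$$

for $-1<z<1$. Both sides are holomorphic on the unit disc, so the identity holds there.

Differentiating at $0$ gives $|F'(u)|\le4NF(u)/(R\sqrt u)$, which is the first bound. At $z=it$, the integrand has modulus at most $(1+t^2)(1-t^2)^{-N/2}$. For $|t|\le4n/R\le16/\sqrt n$, this is at most $e^{Cn}$, which is the second bound. ∎

#### 7.2.2. A three-point inequality

The first bound in (7.2) is too weak by a factor $\sqrt n$. To improve it, the positivity of $P$ is used in the single direction $E=\operatorname{diag}(1,-1,0,\dots,0)$. Let $Y=\langle E,h\cdot\rho\rangle$, with $h$ Haar-distributed. Then $|Y|\le n-1$ and, by (2.2),

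$$m(s):=\mathbb Ee^{isY}=\frac{\sin s}s\Big(\frac{\sin(s/2)}{s/2}\Big)^{2n-4}.$$

This function is even, has only real zeros, and is negative on $(\pi,2\pi)$. The next lemma inverts it on that interval. Its positivity statement is an instance of Schoenberg's theory of Pólya frequency functions [13].

**Lemma 7.2.** *There is an entire function $W$, non-negative on $\mathbb R$, such that*

$$\mathbb EW(x-iY)=-(2\pi n)^{-1/2}e^{-x^2/2n}, \tag{7.3}$$

$$|W(x+iv)|\le e^{Cn+\sigma x}\quad\text{for }x\in\mathbb R,\ |v|\le n-1,\ \sigma\in[\pi+1/n,\,7\pi/4]. \tag{7.4}$$

*Proof.* For $\pi<\sigma<2\pi$, set

$$W(z)=-\frac1{2\pi}\int_{\mathbb R}\frac{e^{sz+ns^2/2}}{m(s)}\,dt,\qquad s=\sigma+it.$$

The inequality $|\sin(\sigma+it)|\ge|\sin\sigma|\cosh t$ gives

$$|m(\sigma+it)|\ge4^{-n}|m(\sigma)|\,e^{(n-1)|t|}(1+|t|)^{-2n}.$$

Hence $W$ is entire and, by Cauchy's theorem, independent of $\sigma$. On the range of $\sigma$ in (7.4), $|m(\sigma)|\ge e^{-Cn}$. Since also $\int e^{-nt^2/2}(1+|t|)^{2n}dt\le e^{Cn}$, (7.4) follows.

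Taking $z=x-iY$ and averaging cancels the denominator $m(s)$. What remains is a Gaussian integral, which gives (7.3).

Finally, Euler's product for the sine shows that $t\mapsto m(\sigma)/m(\sigma+it)$ is a pointwise limit of finite products of functions $(1-it/\alpha)^{-1}$, with $\alpha$ real and non-zero. Each of these is a characteristic function. Therefore $e^{-nt^2/2}m(\sigma)/m(\sigma+it)$ is continuous, integrable and positive-definite, so its Fourier transform is non-negative. Since $m(\sigma)<0$, this says that $W\ge0$ on $\mathbb R$. ∎

**Lemma 7.3.** *There is an absolute constant $C_1$ such that, whenever $n\ge n_0$, $y>0$, $A\ge1$, $B\ge0$ and $u-Ay>\max(y^2,R^2/4)$,*

$$F(u)\le e^{C_1n}\Big(e^{-7\pi A/4}F(u-Ay)+e^{(\pi+1/n)B}F(u+By)\Big). \tag{7.5}$$

*Proof.* Put $f(z)=F(u+yz)$. This is holomorphic near the rectangle $-A\le\operatorname{Re}z\le B$, $|\operatorname{Im}z|\le n-1$. For real $x\ge-A$ and $|v|\le n-1$, Lemma 7.1 gives

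$$\mathbb Ef(x+iY)=P(u+yx,yE)\ge0,\qquad|f(x+iv)|\le e^{Cn}f(x),\qquad|f'(x)|\le C\sqrt n\,f(x).$$

Since $W\ge0$ on $\mathbb R$,

$$0\le\mathbb E\int_{-A}^BW(x)f(x+iY)\,dx=\mathbb E\int_{-A+iY}^{B+iY}W(z-iY)f(z)\,dz.$$

Move the path of integration to the real segment $[-A,B]$. This adds two vertical segments, of length at most $n-1$, on which $|\operatorname{Im}(z-iY)|\le n-1$. Use (7.3) on the real segment. Use (7.4) with $\sigma=7\pi/4$ on the left segment, and with $\sigma=\pi+1/n$ on the right one. The result is

$$\frac1{\sqrt{2\pi n}}\int_{-A}^Be^{-x^2/2n}f(x)\,dx\le e^{Cn}\Big(e^{-7\pi A/4}f(-A)+e^{(\pi+1/n)B}f(B)\Big).$$

Restricting the integral to $[-1,0]$, and using the bound on $f'$, shows that the left-hand side is at least $e^{-Cn}f(0)$. ∎

#### 7.2.3. Induction on scales

Let $A=Kn$, with $K\ge1$ an absolute constant such that $2e^{C_1n}\le e^{A/4}$. Call a pair $(u,y)$ *good* if $u-Ay>\max(y^2,R^2/4)$ and

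$$F(u-Ay)\le e^{3\pi A/2}F(u).$$

For a good pair, the first term on the right of (7.5) contributes at most $F(u)/2$. Hence

$$F(u)\le e^{A/4+(\pi+1/n)B}F(u+By)\qquad\text{for all }B\ge0. \tag{7.6}$$

Now fix $u\ge R^2/2$ and put $y=\sqrt u-5A$. Since $A/\sqrt u\le C/\sqrt n$, one has $y>0$ and $u-5Ay\ge\max(y^2,R^2/4)$ for $n\ge n_0$. The claim is that $(u,y)$ is good. Define

$$y_j=(4/5)^jy,\qquad u_0=u,\qquad u_{j+1}=u_j-Ay_j.$$

The $u_j$ decrease strictly to $u-5Ay$, so every pair $(u_j,y_j)$ meets the first requirement for being good. Since $F$ is continuous and positive, $F(u_{j+1})/F(u_j)\to1$. Thus $(u_j,y_j)$ is good for large $j$.

If $(u_{j+1},y_{j+1})$ is good, then (7.6) with $B=5A/4$ gives

$$F(u_j-Ay_j)=F(u_{j+1})\le e^{A/4+5(\pi+1/n)A/4}F(u_j)\le e^{3\pi A/2}F(u_j).$$

So $(u_j,y_j)$ is good, and downward induction proves the claim. Applying (7.6) to $(u,y)$ now yields

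$$\log\frac{F(u)}{F(u+\delta)}\le Cn+\Big(\pi+\frac C{\sqrt n}\Big)\frac\delta{\sqrt u}\qquad\text{for }u\ge R^2/2,\ \delta\ge0.$$

Take $u=(w^2+R^2)/2$ and $\delta=wL+L^2/2$. Since $R\ge L/4$,

$$\frac\delta{\sqrt u}\le\sqrt2\,L\Big(1+\frac{CL}{w+L}\Big).$$

Together with $n=L/\sqrt n$, this gives (4.4). ∎

### 7.3. Proof of Proposition 5.1

It is enough to treat $n\ge n_0$. For smaller $n$, enlarge $C$ and use the isometric embedding of $M_n$ in $M_{n_0}$. Put $p=\nu+N/2$, so that $a_*=p/(\sqrt2\pi)$. By (5.1), $g_{\nu,a}(r)$ is proportional to

$$\int_0^\infty e^{-r^2/2\tau}\,\tau^{\nu-1}e^{-a^2\tau/2}\,d\tau. \tag{7.7}$$

*Necessity.* From (7.7), $\hat g_{\nu,a}(w)$ is proportional to $(a^2+w^2)^{-p}$. At $w=a$,

$$\log\frac{\hat g_{\nu,a}(a)}{\hat g_{\nu,a}(a+L)}\ge p\log\Big(1+\frac La\Big)\ge\frac{pL}{a+L}.$$

If $g_{\nu,a}\in\mathcal D_n$, then (4.4) gives $(p-CL)/(a+L)\le\sqrt2\pi+C/\sqrt n$. Since $L\le2p/\sqrt n$, it follows that $a>(1-C/\sqrt n)a_*$.

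*Sufficiency.* By (2.2), $J(iX)=\prod_{j<l}\sin(y_{jl})/y_{jl}$, where $y_{jl}=|x_j-x_l|/2$. Thus $|J(iX)|\le1$. Moreover,

$$J(iX)\ge e^{-C_2n}\qquad\text{if }|X|\le\sqrt2\pi(1-1/n), \tag{7.8}$$

for an absolute constant $C_2$. To see this, note that $y_{jl}\le\pi(1-1/n)$ and $\sum_{j<l}y_{jl}^2\le n|X|^2/4$. Each factor with $y_{jl}\le0.9\pi$ is at least $e^{-Cy_{jl}^2}$, so these factors have product at least $e^{-Cn}$. If $y_{jl}>0.9\pi$, both $|x_j|$ and $|x_l|$ exceed $(1.8-\sqrt2)\pi$. At most $13$ eigenvalues can do so. There are therefore boundedly many remaining factors, and each is at least $1/(2n)$.

Let $a\ge(1+K/\sqrt n)a_*$, with $K$ a large absolute constant. Then $R^2/a^2\le C/n$, so $a>R$. By (7.7) and (2.1), the function $g_{\nu,a}(|X|)J(X)$ is integrable, and its Fourier transform at $T$ is a positive multiple of

$$\int_0^\infty\tau^{p-1}e^{-\tau(|T|^2+a^2-R^2)/2}J(i\tau T)\,d\tau.$$

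This has the sign of $\mathbb EJ(iX_T)$, where

$$X_T=\frac{2\xi_p\,T}{|T|^2+a^2-R^2},\qquad|X_T|\le\frac{\xi_p}{\sqrt{a^2-R^2}}.$$

For $n\ge n_0$, the condition in (7.8) holds for $X_T$ whenever $\xi_p\le(1+K/(2\sqrt n))p$. Chernoff's bound gives $\mathbb P(\xi_p>(1+\delta)p)\le e^{-p\delta^2/4}$ for $0<\delta\le1$. Since $p\ge n^2/2$, the exceptional probability is at most $\varepsilon=e^{-K^2n/32}$. Consequently, for $K$ large enough,

$$\mathbb EJ(iX_T)\ge(1-\varepsilon)e^{-C_2n}-\varepsilon>0\qquad\text{for every }T.$$

Thus $g_{\nu,a}(|X|)J(X)$ is positive-definite on $\mathfrak p$, and Theorem 3.1 applies. ∎

### 7.4. Proof of Theorem 4.1

For $n<n_0$, all three statements hold after adjusting $C$ and $c$. Assume $n\ge n_0$. The following elementary bound will be used twice:

$$\sup_{r\ge0}|e^{-\lambda r^2}-e^{-\lambda'r^2}|\le|\log(\lambda/\lambda')|. \tag{7.9}$$

#### 7.4.1. Location of the spectral mass

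By Theorem 3.1, a non-constant $g\in\mathcal D_n$ is a convex combination of $1$ and an element of $\mathcal D_n$ that vanishes at infinity. In proving (a) and (c), one may therefore assume $g(\infty)=0$. Since $\hat g>0$, Fourier inversion gives

$$g(r)=\int_0^\infty\Omega_N(rw)\,q(w)\,dw. \tag{7.10}$$

Here $q$ is the probability density proportional to $w^{N-1}\hat g(w)$, and $\Omega_N(x)$ is the mean of $e^{ix\omega_1}$ over the unit sphere of $\mathbb R^N$. By (4.4) and $\log(1+L/w)\ge L/(w+L)$,

$$\frac1L\log\frac{q(w+L)}{q(w)}\ge\frac{N-1-CL}{w+L}-\sqrt2\pi-\frac C{\sqrt n}. \tag{7.11}$$

Put $w_*=N/(\sqrt2\pi)$ and $w_1=(1-K/\sqrt n)w_*$, and recall that $L=N/\sqrt n$. If $K$ is a large enough absolute constant, the right-hand side of (7.11) is at least $1/\sqrt n$ for $w\le w_1$. On this range, $q(w)\le e^{-n}q(w+L)$.

For $w\le w_*/2$, the right-hand side of (7.11) is at least $1$. Iterating $j=\lfloor w_*/(4L)\rfloor$ times gives $q(w)\le e^{-jL}q(w+jL)$ for $w\le w_*/4$. Integrating these two inequalities,

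$$\int_0^{w_1}q(w)\,dw\le e^{-n},\qquad\int_0^{w_*/4}q(w)\,dw\le e^{-cn^2}. \tag{7.12}$$

#### 7.4.2. Part (a)

For $\omega$ uniform on the sphere, the law of $\sqrt N\omega_1$ is within $C/N$ of the standard normal law in total variation [3]. Hence $|\Omega_N(x)-e^{-x^2/2N}|\le C/N$ for all $x$. By (7.10), $g$ is uniformly within $C/N$ of

$$\int_0^\infty e^{-w^2r^2/2N}q(w)\,dw.$$

Replace $w$ by $\max(w,w_*)$ in the exponent. By (7.12), the range $w\le w_1$ contributes an error at most $e^{-n}$. By (7.9), the range $w_1\le w\le w_*$ contributes at most $C/\sqrt n$. Since $w_*^2/2N=\lambda_n$, this proves (a).

#### 7.4.3. Part (b)

The set $\mathcal D_n$ contains $1$ and is closed under mixtures, so it suffices to approximate each Gaussian with $\lambda\ge\lambda_n$. Take $\nu=N/2$, for which $a_*=2\sqrt{\nu\lambda_n}$. With $C$ as in Proposition 5.1, set $a=2(1+C/\sqrt n)\sqrt{\nu\lambda}$. Then $g_{\nu,a}\in\mathcal D_n$. By (5.1) and (7.9),

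$$\sup_{r\ge0}|g_{\nu,a}(r)-e^{-\lambda r^2}|\le2\log\Big(1+\frac C{\sqrt n}\Big)+\mathbb E\Big|\log\frac{\xi_\nu}\nu\Big|.$$

The last expectation is $O(\nu^{-1/2})=O(1/n)$, which proves (b).

#### 7.4.4. Part (c)

One has $\Omega_N(x)=\prod_l(1-x^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $x_0=N/2-1$. They satisfy $j_1>x_0$ and $\sum_lj_l^{-2}=1/(2N)$ [14, Chapter XV]. Therefore $0\le\Omega_N(x)\le e^{-x^2/2N}$ on $[0,x_0]$. Since $\Omega_N'=-(x/N)\Omega_{N+2}$, also $|\Omega_N'(x)|\le e^{-x^2/(2N+4)}$ on this interval.

The equation $\Omega_N''+(N-1)\Omega_N'/x+\Omega_N=0$ shows that $\Omega_N^2+(\Omega_N')^2$ is non-increasing. It follows that

$$|\Omega_N(x)|\le\sqrt2\exp\Big(-\frac{\min(x,x_0)^2}{2N+4}\Big)\qquad\text{for all }x\ge0.$$

Splitting (7.10) at $w_*/4$ and using (7.12) gives

$$|g(r)|\le e^{-cn^2}+\sqrt2\,e^{-cn^2\min(r^2,1)},$$

which implies (1.3). ∎

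## References

[1] M. Cowling, U. Haagerup and R. Howe, *Almost $L^2$ matrix coefficients*, J. Reine Angew. Math. 387 (1988), 97–110.

[2] N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said, *Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach*, SIAM J. Math. Data Sci. 7 (2025), 752–776; arXiv:2310.19270.

[3] P. Diaconis and D. Freedman, *A dozen de Finetti-style results in search of a theory*, Ann. Inst. H. Poincaré Probab. Statist. 23 (1987), 397–423.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[5] A. Feragen, F. Lauze and S. Hauberg, *Geodesic exponential kernels: when curvature and linearity conflict*, Proc. CVPR (2015), 3032–3042.

[6] R. Godement, *Introduction aux travaux de A. Selberg*, Séminaire Bourbaki, exposé 144, 1957.

[7] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984.

[8] R. Kumar, F. Steinert, C. Mostajeran and S. Said, *Invariant kernels on the space of complex covariance matrices*, arXiv:2404.02169.

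[9] H. Oh, *Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants*, Duke Math. J. 113 (2002), 133–192.

[10] Z. Li, *On the validity of geodesic Matérn covariance functions on positive definite matrices*, arXiv:2612.02198, 2026.

[11] J. Parcet, É. Ricard and M. de la Salle, *Fourier multipliers in $SL_n(\mathbf R)$*, Duke Math. J. 171 (2022); arXiv:1811.07874.

[12] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math. 39 (1938), 811–841.

[13] I. J. Schoenberg, *On Pólya frequency functions I*, J. Analyse Math. 1 (1951), 331–374.

[14] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
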